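\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\Sd}{S_d^+}
\newcommand{\prd}{\mathcal{P}^2(\rd)}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Id}{Id}

\title{Krylov estimates in every rank and sliding modes of
Fokker--Planck--Kolmogorov inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
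\maketitle

\begin{abstract}
We determine the sets on which a solution of a Fokker--Planck--Kolmogorov
equation or inclusion can keep mass while its diffusion matrix has rank at
least $k$. The flow is assumed to be continuous in the Wasserstein space, and
the coefficients only to be integrable along it. For each $k$ we prove a local
Krylov estimate in which the determinant is replaced by the $k$-th symmetric
function of the eigenvalues, and the spatial integral by a supremum over
Lipschitz $k$-surfaces. We also show that almost every time marginal is the
image of a density under a Lipschitz gradient map whose derivative has all
noise directions in its range. This yields an exact description of the sets in
question. They are never purely $k$-unrectifiable, whatever their dimension. A
set of $\sigma$-finite $k$-dimensional measure is one of them if and only if it
meets a $k$-dimensional $C^2$ submanifold in positive measure. As an
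application, degenerate McKean--Vlasov equations of linear growth have weak
solutions when their discontinuity sets are, in a precise sense, too rough for
the noise or transversal to it.

\medskip\noindent\textbf{MSC:} 35Q84, 34G25, 60H10, 28A75, 49Q22.
\end{abstract}

\section{Introduction}
Our subject is the Fokker--Planck--Kolmogorov (FPK) equation
\begin{equation}\label{eq:FPK}
\partial_tm_t=L_t^*m_t,\qquad
L_tu=b(t,\cdot)\cdot\nabla u+\tfrac12A(t,\cdot):\nabla^2u,
\end{equation}
for a flow of probabilities $(m_t)_{t\in[0,T]}$ on $\rd$, when the drift $b$
and the nonnegative matrix $A$ are merely measurable and integrable. Such
coefficients are unavoidable for the FPK inclusions of the mean field type
introduced by Averboukh~\cite{Av}, where $(b,A)$ is an arbitrary selection
\begin{equation}\label{eq:incl}
(b(t,x),A(t,x))\in F(t,x,m_t)\quad\text{for $m_t$-a.e.\ $x$ and a.e.\ $t$.}
\end{equation}
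In~\cite{Av}, existence and compactness of solutions are proved for upper
semicontinuous convex-valued $F$ under growth conditions.

The first motivation given there is a McKean--Vlasov equation with
discontinuous coefficients, which one replaces by its convexification in the
manner of Filippov~\cite{Fi}. This leaves open whether a solution of the
inclusion solves the equation one started from. It does unless it
\emph{slides}, that is, keeps mass on the discontinuity set for a set of times
of positive measure. If $A$ is positive definite, Krylov's estimate excludes
sliding on every Lebesgue null set. If $A$ is degenerate, sliding may be forced.
The planar system
\begin{equation}\label{eq:flat}
dX^1_t=dW_t,\qquad dX^2_t=-\operatorname{sgn}(X^2_t)\,dt,\qquad X_0=0,
\end{equation}
with $\operatorname{sgn}0=1$, has no solution, whereas its convexification is
solved by $(W_t,0)$. We ask which sets can carry sliding when the noise has
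rank at least $k$.

We answer this for all $1\le k\le d$, for flows that are continuous in the
Wasserstein space and have integrable coefficients. Our first result is a local
Krylov estimate of rank $k$, with exponent $k+1$. The second says that, for
a.e.\ $t$, the measure $m_t$ is the image of a density under a Lipschitz
gradient $P$ of a convex function, and that the range of $A(t,P(y))$ lies in
the range of $\nabla P(y)$. Conversely, every such $P$ produces a stationary
solution. This gives a necessary and sufficient condition for a set to carry
sliding of rank at least $k$. Purely $k$-unrectifiable sets, of any Hausdorff
dimension, never do. Among sets of $\sigma$-finite $\Hm^k$ measure, exactly
those do which contain a piece of positive measure of a $C^2$ submanifold of
dimension $k$. The set may vary with time in an arbitrary way. This matters in
the mean field case, where it moves with the unknown $m_t$. For instance, if the
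half-plane in~\eqref{eq:flat} is replaced by a von Koch snowflake centered at
$\mathbb EX_t$, a weak solution exists for every initial law with finite second
moment.

We now place these results in the literature. The estimate of full rank is due
to Krylov~\cite{Kr76,Kr80}, and its form for FPK equations to Bogachev, Krylov
and R\"ockner~\cite{BKR}. It underlies weak existence for nondegenerate
equations with measurable coefficients~\cite{Kr80,MV}. For degenerate noise,
Leobacher and Sz\"olgyenyi~\cite{LS} obtain strong existence and uniqueness
when a piecewise Lipschitz drift jumps across a fixed smooth hypersurface
transversal to the noise.

In lower rank one can apply Krylov's estimate to $k$-dimensional projections of
the flow, which excludes sets with null projections. The closest structural
results known to us are of this kind. Building on~\cite{DR}, Arroyo-Rabasa, De
Philippis, Hirsch and Rindler~\cite{ADHR} study measures under general linear
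PDE constraints on sets of zero integral-geometric measure, and deduce
rectifiability of the part of positive $k$-density. They need no sign
condition. However, a Borel set of dimension greater than $k$ has almost all
its $k$-dimensional projections of positive measure, so these arguments do not
reach it. Covering by $C^2$ submanifolds is known for certain varifolds, which
correspond to stationary equations with $A$ proportional to the projection onto
the tangent plane. Menne~\cite{Me} proved it for integral varifolds of locally
bounded first variation, and Santilli~\cite{Sa} for rectifiable varifolds with
bounded mean curvature and density bounded below. Our differentiability theorem
says that the noise directions lie in the decomposability bundle of $m_t$ in
the sense of Alberti and Marchese~\cite{AM}. They proved the corresponding fact
for vector measures whose divergence is a measure.

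The proof borrows two ideas. One is Krylov's use of test functions that are
convex in space and monotone in time~\cite{Kr76}. The other is to test a
nonnegative tensor against a Brenier potential~\cite{Br}, as Serre does
in~\cite{Se}. They do not combine directly, since the Brenier potentials of the
measures $m_t$ need not be monotone in $t$. Our key observation is that
monotonicity can be achieved, at a controlled cost, if the target measure is
only required to be at most twice the uniform one.

Notation and standard facts are collected in Section~\ref{s:prel}, and the
theorems are stated in Section~\ref{s:main}. Section~\ref{s:bound} gives an a
priori bound, which is used in Section~\ref{s:pot} to build the monotone
potentials. Section~\ref{s:param} derives the parametrization and the estimate
from them. Sliding sets are studied in Section~\ref{s:thin}, and discontinuous
equations in Section~\ref{s:disc}.

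\section{Preliminaries}\label{s:prel}
\begin{itemize}
\item $\Sd$ is the cone of nonnegative symmetric $d\times d$ matrices, with the
usual order, and $\Sigma:\Sigma'=\tr(\Sigma\Sigma')$. The range of $\Sigma$ is
$\ran\Sigma$. By $e_k(\Sigma)$ we denote the sum of the principal $k\times k$
minors, i.e., the $k$-th elementary symmetric function of the eigenvalues. It
is nondecreasing on $\Sd$, and positive exactly when $\rank\Sigma\ge k$.

\item $\prd$ is the space of probabilities with finite second moment, with the
metric $W_2$, and $\mathcal M_2(m)=(\int|x|^2dm)^{1/2}$. The image of a measure
$m$ under a map $P$ is $P\sharp m$. Absolutely continuous measures are
identified with their densities. We write $|E|$ for Lebesgue measure and
$\Hm^k$ for Hausdorff measure.

\item A set is \emph{purely $k$-unrectifiable} if it meets every Lipschitz
image of $\R^k$ in an $\Hm^k$-null set. We use the area and coarea formulas and
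Eilenberg's inequality \cite[3.2.3, 3.2.11, 2.10.25]{Fe}. By the last one, if
$E$ has $\sigma$-finite $\Hm^k$ measure and $\pi:\rd\to\R^k$ is linear, then
$E\cap\pi^{-1}(z)$ is countable for a.e.\ $z$.

\item Let $\varphi:\rd\to\R$ be convex. By Alexandrov's theorem
\cite[Theorem 14.25]{Vi}, at a.e.\ $x$ there is $\nabla^2\varphi(x)\in\Sd$ such
that
\[
\partial\varphi(x')=\nabla\varphi(x)+\nabla^2\varphi(x)(x'-x)+o(|x'-x|).
\]
The distributional Hessian of $\varphi$ dominates $\nabla^2\varphi\,dx$.

\item $\mathcal G$ is the set of $1$-Lipschitz maps $P:\rd\to\rd$ that are
gradients of convex functions. For these, $0\le\nabla P\le I$ a.e. If
$\varphi$ is convex, its proximal map $P=(\Id+\partial\varphi)^{-1}$ and the
map $\Id-P$ both belong to $\mathcal G$~\cite{Mo}. At an Alexandrov point $x$,
the expansion above gives
\begin{equation}\label{eq:inverse}
\nabla P(x+\nabla\varphi(x))=(I+\nabla^2\varphi(x))^{-1}.
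\end{equation}

\item If uniformly Lipschitz maps converge pointwise, then all minors of their
Jacobian matrices converge weakly$^*$ in $L^\infty$ \cite[Theorem 8.20]{Da}.

\item If $\Sigma$ is an integrable random element of $\Sd$ and $\bar\Sigma$ is
a conditional expectation of it, then
\begin{equation}\label{eq:range}
\ran\Sigma\subset\ran\bar\Sigma\quad\text{a.s.}
\end{equation}
Indeed, the orthogonal projection $\Pi$ onto $\ker\bar\Sigma$ satisfies
$\mathbb E[\Pi:\Sigma]=\mathbb E[\Pi:\bar\Sigma]=0$.
\end{itemize}

\section{Main results}\label{s:main}
\begin{definition}
A \emph{solution} of~\eqref{eq:FPK} consists of a flow
$(m_t)\in C([0,T];\prd)$ and Borel maps $b:[0,T]\times\rd\to\rd$,
$A:[0,T]\times\rd\to\Sd$ such that, with $\mu=m_t(dx)\,dt$,
\[
K:=\int|x|\,d(m_0+m_T)+\int(|b|+\tr A)\,d\mu<\infty,
\]
and $\int(\partial_tu+L_tu)\,d\mu=0$ for all $u\in C_c^{1,2}((0,T)\times\rd)$.
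It is a \emph{solution of the inclusion} if~\eqref{eq:incl} holds as well.
\end{definition}

Throughout, $k\in\{1,\dots,d\}$. For a Borel function $h\ge0$ on $\rd$ put
\[
\omega_k(h)=\sup_{\Gamma,\pi}\int_{\R^k}
\sup\{h(x):\,x\in\Gamma,\ \pi x=z\}\,dz .
\]
Here $\Gamma$ runs over the $1$-Lipschitz images of $[0,1]^k$ in $\rd$, $\pi$
runs over the coordinate projections of $\rd$ onto $\R^k$, and
$\sup\varnothing=0$. Thus $\omega_k(1_E)$ is the largest area of a shadow
$\pi(E\cap\Gamma)$.

\begin{theorem}\label{th:krylov}
For every solution and every Borel $f:[0,T]\times\rd\to[0,\infty)$ vanishing
for $|x|>R$,
\[
\int f\,e_k(A)^{\frac1{k+1}}\,d\mu\le C(d,R)\,K^{\frac k{k+1}}
\Big(\int_0^T\omega_k\big(f(t,\cdot)^{k+1}\big)\,dt\Big)^{\frac1{k+1}},
\]
where the last integral is an upper integral.
\end{theorem}

Since $e_d=\det$ and $\omega_d(h)\le\int h\,dx$, the case $k=d$ gives Krylov's
estimate on a ball. If the constraint $x\in\Gamma$ is dropped from $\omega_k$,
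one obtains the bound that follows from Krylov's estimate for the projected
flows. The gain is that only one Lipschitz surface at a time has to be
considered.

\begin{theorem}\label{th:param}
For every solution and a.e.\ $t$, there are $P\in\mathcal G$ and a probability
density $v\le2d^{d/2}$ on $\rd$ such that $m_t=P\sharp v$ and
\[
\ran A(t,P(y))\subset\ran\nabla P(y)\quad\text{for a.e.\ $y$ with $v(y)>0$.}
\]
\end{theorem}

This suggests the following notion, which does not refer to any equation.

\begin{definition}
A Borel set $E\subset\rd$ is \emph{$k$-thin} if, for every $P\in\mathcal G$,
one has $\rank\nabla P<k$ a.e.\ on $P^{-1}(E)$.
\end{definition}

\begin{theorem}\label{th:sliding}
\textup{(i)} For every solution there is a null set of times outside which
\begin{equation}\label{eq:noslide}
m_t\big(\{x\in E:\,\rank A(t,x)\ge k\}\big)=0
\end{equation}
for all $k$ and all $k$-thin sets $E$.

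\textup{(ii)} If a Borel set $E$ is not $k$-thin, then~\eqref{eq:noslide} fails
for some time-independent solution with $|b|\le1$ and $0\le A\le2I$.
\end{theorem}

\begin{theorem}\label{th:geom}
Let $E\subset\rd$ be Borel.
\begin{itemize}
\item[\textup{(a)}] If $E$ is purely $k$-unrectifiable, then it is $k$-thin.
\item[\textup{(b)}] If $E$ is $k$-thin, then $\Hm^k(E\cap M)=0$ for every
$k$-dimensional $C^2$ submanifold $M$.
\item[\textup{(c)}] If $E$ has $\sigma$-finite $\Hm^k$ measure, then the
converse of \textup{(b)} holds.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:ito}
Let $dX_t=\beta_t\,dt+\sigma_t\,dW_t$ in $\rd$, where $\beta,\sigma$ are
progressively measurable and $\int_0^T(|\beta_t|+|\sigma_t|^2)\,dt<\infty$ a.s.
Let $S\subset[0,T]\times\rd$ be Borel, with $k$-thin sections $S_t$ for a.e.\
$t$. Then, almost surely, $\rank\sigma_t<k$ for a.e.\ $t$ such that
$X_t\in S_t$.
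\end{corollary}

We call $h$ differentiable at $x$ along a subspace $V$ if the function
$V\ni\xi\mapsto h(x+\xi)$ is differentiable at $0$.

\begin{theorem}\label{th:rad}
For every solution and a.e.\ $t$, each Lipschitz function $h:\rd\to\R$ is
differentiable along $\ran A(t,x)$ at $m_t$-a.e.\ $x$. This derivative vanishes
$m_t$-a.e.\ on $\{h=0\}$.
\end{theorem}

We return to discontinuous equations. Let
$(\mathbf b,\mathbf A):[0,T]\times\rd\times\prd\to\rd\times\Sd$ be Borel. Its
convexification $F(t,x,m)$ is the intersection, over all neighborhoods $U$ of
$(t,x,m)$, of the closed convex hulls of $(\mathbf b,\mathbf A)(U)$. Let
$Z(t,m)$ be the set of $x$ such that $(\mathbf b,\mathbf A)$ is discontinuous
at $(t,x,m)$.

\begin{hypothesis}\label{hyp}
There is a constant $C$ such that
\begin{equation}\label{eq:growth}
|\mathbf b|\le C(1+|x|+\mathcal M_2(m)),\qquad
|\mathbf A|\le C(1+|x|^2+\mathcal M_2^2(m)).
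\end{equation}
For each $(t,m)$, the set $Z(t,m)$ is covered by countably many Borel sets $E$,
each having one of two properties.
\begin{itemize}
\item[(H1)] For some $k$, the set $E$ is $k$-thin, and $\rank\Sigma\ge k$
whenever $x\in E$ and $(\beta,\Sigma)\in F(t,x,m)$.
\item[(H2)] There is a Lipschitz function $h$ vanishing on $E$ such that,
whenever $x\in E$ and $(\beta,\Sigma)\in F(t,x,m)$, some $\xi\in\ran\Sigma$
satisfies $\limsup_{s\to0}|h(x+s\xi)|/|s|>0$.
\end{itemize}
\end{hypothesis}

No regularity of the covering in $(t,m)$ is required.

\begin{theorem}\label{th:exist}
Under Hypothesis~\ref{hyp}, every solution of the inclusion satisfies
$(b,A)(t,x)=(\mathbf b,\mathbf A)(t,x,m_t)$ for $\mu$-a.e.\ $(t,x)$.
Consequently, the equation
\begin{equation}\label{eq:MKV}
dX_t=\mathbf b(t,X_t,\operatorname{Law}X_t)\,dt
+\mathbf A^{1/2}(t,X_t,\operatorname{Law}X_t)\,dW_t
\end{equation}
has a weak solution for every initial law in $\prd$.
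\end{theorem}

\section{Convex test functions and an a priori bound}\label{s:bound}
In this section and the next two, a solution is fixed. The usual cutoff
argument gives
\begin{equation}\label{eq:weak}
\int u\,d(m_r-m_s)=\int_s^r\!\!\int L_tu\,dm_t\,dt,\qquad 0\le s\le r\le T,
\end{equation}
for every $u\in C^2(\rd)$ with bounded first and second derivatives.

Let $\rho_\eps$ be the centered Gaussian density with covariance $\eps^2I$. Put
\[
m^\eps_t=\rho_\eps*m_t,\qquad \mu^\eps=m^\eps_t(x)\,dx\,dt,\qquad
A^\eps(t,\cdot)=\frac{\rho_\eps*(A(t,\cdot)m_t)}{m^\eps_t},
\]
\[
K_\eps=\int|x|\,d(m^\eps_0+m^\eps_T)+\int|b|\,d\mu .
\]
The curve $t\mapsto m^\eps_t$ is continuous in $L^1(\rd)$. Moreover,
$\int\tr A^\eps\,d\mu^\eps=\int\tr A\,d\mu$, and
$K_\eps+\int\tr A\,d\mu\to K$ as $\eps\to0$.

Let $\mathcal C$ be the class of functions $\varphi_t(x)$ on $[0,T]\times\rd$
that are convex and $1$-Lipschitz in $x$, nondecreasing in $t$, and satisfy
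$\varphi_T(0)=0$. We say that a sequence \emph{converges in $\mathcal C$} if it
converges locally uniformly in $x$ for every $t$. By Helly's theorem and a
diagonal argument, every sequence $\varphi^n\in\mathcal C$ with
$\varphi^n_0(0)$ bounded has a subsequence converging in $\mathcal C$.

\begin{lemma}\label{lm:bound}
Every $\varphi\in\mathcal C$ satisfies
\begin{equation}\label{eq:hess}
\frac12\int A^\eps:\nabla^2\varphi\,d\mu^\eps\le K_\eps-\varphi_0(0).
\end{equation}
If $\varphi$ is Lipschitz in $(t,x)$, then also
\begin{equation}\label{eq:time}
\int\partial_t\varphi\,d\mu^\eps\le K_\eps-\varphi_0(0).
\end{equation}
\end{lemma}

\begin{proof}
The functions $u_t=\rho_\eps*\varphi_t$ are convex, $1$-Lipschitz and have
bounded Hessians. Take a partition $0=t_0<\dots<t_n=T$ and let $\tau(t)=t_i$ on
$[t_i,t_{i+1})$. Apply~\eqref{eq:weak} to $u_{t_i}$ on $[t_i,t_{i+1}]$ and sum
over $i$:
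\[
\sum_i\int(\varphi_{t_{i+1}}-\varphi_{t_i})\,dm^\eps_{t_{i+1}}
+\int L_tu_{\tau(t)}\,d\mu
=\int\varphi_T\,dm^\eps_T-\int\varphi_0\,dm^\eps_0 .
\]
Since $\varphi_T(x)\le|x|$, $\varphi_0(x)\ge\varphi_0(0)-|x|$ and
$|\nabla u_t|\le1$, we get
\[
\sum_i\int(\varphi_{t_{i+1}}-\varphi_{t_i})\,dm^\eps_{t_{i+1}}
+\frac12\int A:\nabla^2u_{\tau(t)}\,d\mu\le K_\eps-\varphi_0(0).
\]
Both terms on the left are nonnegative, so each is bounded by the right side.

Let the mesh tend to zero. Outside a countable set of times,
$\varphi_{\tau(t)}\to\varphi_t$ locally uniformly, and hence
$\nabla^2u_{\tau(t)}\to\nabla^2u_t\ge\rho_\eps*\nabla^2\varphi_t$. Fatou's
lemma and Fubini's theorem give~\eqref{eq:hess}. If $\varphi$ is Lipschitz, the
sum tends to $\int\partial_t\varphi\,d\mu^\eps$ by the uniform continuity of
$t\mapsto m^\eps_t$ in $L^1$. This gives~\eqref{eq:time}.
\end{proof}

\section{Transport potentials monotone in time}\label{s:pot}
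We look for an element of $\mathcal C$ whose gradient spreads out the measures
$m^\eps_t$. It is built from the cells used in semi-discrete
transport~\cite{AHA}. Going backward in time, we raise the price of a slope
whenever its cell holds more than twice the average mass. Put $c_d=2d^{d/2}$.

\begin{proposition}\label{pr:pot}
For every $\eps>0$ there is $\varphi\in\mathcal C$ such that
$\varphi_0(0)\ge-K_\eps$ and, for a.e.\ $t$, the measure
$(\nabla\varphi_t)\sharp m^\eps_t$ has a density bounded by $c_d$.
\end{proposition}

\begin{proof}
Divide $Q=[0,d^{-1/2}]^d$ into $N=n^d$ equal cubes with centers
$p_1,\dots,p_N$; then $|p_i|\le1$. For $a\in\R^N$ define
\[
V_i(a)=\{x\in\rd:\ p_i\cdot x-a_i\ge p_l\cdot x-a_l\text{ for all }l\}.
\]
These cells cover $\rd$ and overlap only inside hyperplanes. Hence the
functions $(t,a)\mapsto m^\eps_t(V_i(a))$ are continuous and bounded. By
Peano's theorem, the system
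\[
\dot a_i(t)=-N\,(w_i(t)-2)^+,\qquad w_i(t)=N\,m^\eps_t\big(V_i(a(t))\big),
\qquad a_i(T)=0,
\]
has a $C^1$ solution on $[0,T]$. The function
\[
\varphi^N_t(x)=\max_i\,(p_i\cdot x-a_i(t))
\]
belongs to $\mathcal C$ and is Lipschitz in $(t,x)$. Almost everywhere on
$V_i(a(t))$ we have $\nabla\varphi^N=p_i$ and $\partial_t\varphi^N=-\dot a_i$.

Put $J=\int_0^T\sum_i(w_i-2)^+dt$, which is finite. On the one hand,
\[
-\varphi^N_0(0)=\min_ia_i(0)\le\frac1N\sum_ia_i(0)=J .
\]
On the other hand,
\[
\int\partial_t\varphi^N\,d\mu^\eps=\int_0^T\sum_iw_i(w_i-2)^+dt\ge2J .
\]
Now~\eqref{eq:time} gives $2J\le K_\eps+J$. Thus $J\le K_\eps$ and
$\varphi^N_0(0)\ge-K_\eps$.

For a bounded continuous $h\ge0$ on $[0,T]\times\rd$, it follows that
\[
\int h(t,\nabla\varphi^N)\,d\mu^\eps
=\frac1N\sum_i\int_0^Th(t,p_i)w_i\,dt
\le\frac2N\sum_i\int_0^Th(t,p_i)\,dt+\frac{K_\eps\sup h}N .
\]
Along a subsequence, $\varphi^N\to\varphi$ in $\mathcal C$. By convexity,
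$\nabla\varphi^N\to\nabla\varphi$ a.e. Therefore
\[
\int h(t,\nabla\varphi)\,d\mu^\eps\le\frac2{|Q|}\int_0^T\!\!\int_Qh\,dp\,dt .
\]
As $2/|Q|=c_d$ and $h$ is arbitrary, $\varphi$ has the required properties.
\end{proof}

\section{Construction of the parametrization}\label{s:param}
Theorems~\ref{th:krylov} and~\ref{th:param} will follow from one inequality.
It involves integrands $\Phi$ on $[0,T]\times\rd\times\Sd$ of either of the
forms
\begin{equation}\label{eq:Phi}
\Phi(t,y,\Sigma)=\Sigma\eta(t,y)\cdot\eta(t,y),\qquad
\Phi(t,y,\Sigma)=\chi(t,y)^{k+1}e_k(\Sigma),
\end{equation}
where the vector field $\eta$ and the function $\chi\ge0$ are Borel, bounded
and of bounded support. Such a $\Phi$ is nondecreasing in $\Sigma$ and is a
linear combination of minors. It is homogeneous in $\Sigma$ of degree $j$, with
$j=1$ and $j=k$ respectively.

\begin{proposition}\label{pr:main}
There are maps $P_t\in\mathcal G$ with $|P_t(y)-y|\le1$ and functions
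$0\le v_t\le c_d$, both Borel in $(t,y)$, such that $P_t\sharp v_t=m_t$ for
a.e.\ $t$ and, for all $\Phi$ as in~\eqref{eq:Phi},
\begin{equation}\label{eq:main}
\iint\Phi\big(t,y,A(t,P_t(y))\big)^{\frac1{j+1}}v_t\,dy\,dt
\le(4K)^{\frac j{j+1}}
\Big(c_d\iint\Phi(t,y,\nabla P_t)\,dy\,dt\Big)^{\frac1{j+1}}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the mollified flow.}
Let $\varphi^\eps$ be given by Proposition~\ref{pr:pot}. Let $P^\eps_t$ be the
proximal map of $\varphi^\eps_t$, and put
$Y_t(x)=x+\nabla\varphi^\eps_t(x)$. Then $P^\eps_t(Y_t(x))=x$ and
$|P^\eps_t(y)-y|\le1$.

If $Y_t(x)$ lies in a Borel set $E$, then $\nabla\varphi^\eps_t(x)$ lies in
$(\Id-P^\eps_t)(E)$. The latter set has measure at most $|E|$, because
$\Id-P^\eps_t$ is $1$-Lipschitz. Hence, for a.e.\ $t$, the measure
$Y_t\sharp m^\eps_t$ has a density $v^\eps_t\le c_d$, and
$P^\eps_t\sharp v^\eps_t=m^\eps_t$.

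Put $G=I+\nabla^2\varphi^\eps$ and $\theta=A^\eps:G$. The nonnegative matrix
$G^{1/2}A^\eps G^{1/2}$ has trace $\theta$, so it is at most $\theta I$.
By~\eqref{eq:inverse}, this means that
\[
A^\eps(t,x)\le\theta(t,x)\,\nabla P^\eps_t(Y_t(x))\quad\text{a.e.}
\]
By~\eqref{eq:hess},
\[
\int\theta\,d\mu^\eps\le\Theta_\eps:=\int\tr A\,d\mu+4K_\eps,
\qquad\lim_{\eps\to0}\Theta_\eps\le4K .
\]
Monotonicity and homogeneity give
$\Phi(t,Y_t,A^\eps)\le\theta^j\,\Phi(t,Y_t,\nabla P^\eps_t(Y_t))$. Take the
root of order $j+1$, integrate against $\mu^\eps$, apply H\"older's inequality,
and pass to the variable $y=Y_t(x)$. Since $v^\eps\le c_d$, we obtain
\begin{equation}\label{eq:eps}
\iint\Phi\big(t,y,A^\eps(t,P^\eps_t(y))\big)^{\frac1{j+1}}v^\eps_t\,dy\,dt
\le\Theta_\eps^{\frac j{j+1}}
\Big(c_d\iint\Phi(t,y,\nabla P^\eps_t)\,dy\,dt\Big)^{\frac1{j+1}}.
\end{equation}

\emph{Step 2: the limit maps.}
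Choose a sequence $\eps\to0$ along which $\varphi^\eps\to\varphi$ in
$\mathcal C$ and $v^\eps\to v$ weakly$^*$ in $L^\infty$. For every $t$, the
maps $P^\eps_t$ converge pointwise to the proximal map $P_t$ of $\varphi_t$.
Weak continuity of minors and dominated convergence in $t$ show that the
integral on the right of~\eqref{eq:eps} tends to the one on the right
of~\eqref{eq:main}.

The measures $v^\eps_t\,dy\,dt$ are tight, because $|P^\eps_t(y)-y|\le1$ and
the first moments of $m^\eps_t$ are bounded. Let $H(t,y,x)$ be bounded, Borel,
and continuous in $x$. Then $H(t,y,P^\eps_t(y))\to H(t,y,P_t(y))$ in
$L^1_{\rm loc}$, and so
\begin{equation}\label{eq:H}
\iint H(t,y,P^\eps_t(y))\,v^\eps_t\,dy\,dt\to
\iint H(t,y,P_t(y))\,v_t\,dy\,dt .
\end{equation}
Take $H$ continuous and independent of $y$. As $\mu^\eps\to\mu$ narrowly, we
find that $P_t\sharp v_t=m_t$ for a.e.\ $t$.

\emph{Step 3: the left side of~\eqref{eq:eps}.}
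Let $\kappa:\Sd\to[0,1]$ be continuous with compact support, and put
$\Psi=\kappa(\Sigma)\Phi^{1/(j+1)}$. This function is bounded and uniformly
continuous in $\Sigma$, uniformly in $(t,y)$. Given $\delta>0$, there is thus
$\Lambda$ with
\[
|\Psi(t,y,\Sigma)-\Psi(t,y,\Sigma')|\le\delta+\Lambda|\Sigma-\Sigma'| .
\]
Choose a continuous, compactly supported $\tilde A:[0,T]\times\rd\to\Sd$ with
$\Lambda\int|A-\tilde A|\,d\mu\le\delta$. By the definition of $A^\eps$,
\[
\int|A^\eps-\tilde A|\,d\mu^\eps
\le\iint|A(t,x)-\tilde A(t,x+z)|\,\rho_\eps(z)\,dz\,d\mu
\to\int|A-\tilde A|\,d\mu .
\]
Hence, in the limit, replacing $A^\eps$ by $\tilde A$ changes
$\iint\Psi(t,y,A^\eps(t,P^\eps_t))\,v^\eps_t\,dy\,dt$ by at most
$(T+1)\delta$. The same bound holds for replacing $A$ by $\tilde A$ in
$\iint\Psi(t,y,A(t,P_t))\,v_t\,dy\,dt$. With $\tilde A$ in place, the first
integral converges to the second by~\eqref{eq:H}. Since $\delta$ is arbitrary,
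this convergence holds for the original integrals too. Finally, use
$\Psi\le\Phi^{1/(j+1)}$ in~\eqref{eq:eps}, let $\eps\to0$, and then let
$\kappa\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:param}]
Let $\Pi(t,y)$ be the orthogonal projection onto $\ker\nabla P_t(y)$, set to
zero where the derivative does not exist. In~\eqref{eq:Phi} take
$\eta=1_{\{|y|\le n\}}\Pi\xi$, where $\xi$ is a basis vector and
$n\in\mathbb N$. The right side of~\eqref{eq:main} vanishes. Thus
$\ker\nabla P_t(y)\subset\ker A(t,P_t(y))$ a.e.\ on $\{v>0\}$. Both matrices
are symmetric, so the claim follows on taking orthogonal complements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:krylov}]
In~\eqref{eq:Phi} take $\chi(t,y)=\min\{f(t,P_t(y)),n\}$, which vanishes for
$|y|>R+1$. Letting $n\to\infty$ in~\eqref{eq:main} gives
\[
\int f\,e_k(A)^{\frac1{k+1}}d\mu\le(4K)^{\frac k{k+1}}
\Big(c_d\int_0^T\!\!\int_{|y|\le R+1}f(t,P_t(y))^{k+1}e_k(\nabla P_t)\,dy\,dt
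\Big)^{\frac1{k+1}}.
\]
The ball is covered by at most $(2R+3)^d$ coordinate unit cubes $U$. It
therefore suffices to prove, for $P\in\mathcal G$ and Borel $h\ge0$, that
\begin{equation}\label{eq:cube}
\int_Uh(P(y))\,e_k(\nabla P(y))\,dy\le\binom dk\,\omega_k(h).
\end{equation}

Consider one principal minor. Let $\pi$ be the corresponding coordinate
projection, and write $y=(y',y'')$ with $y'=\pi y$, and $U=U'\times U''$. Fix
$y''$ and put $g(y')=P(y',y'')$. Then $\Gamma=g(U')$ is admissible in the
definition of $\omega_k$. The map $\pi g$ is the gradient of a convex function
of $y'$, and the minor equals $\det\nabla(\pi g)$. The fibers of $\pi g$ are
convex, so $\pi g$ is injective on the set where this determinant exists and is
positive. By the area formula,
\[
\int_{U'}h(g(y'))\det\nabla(\pi g)(y')\,dy'
\le\int_{\R^k}\sup\{h(x):x\in\Gamma,\ \pi x=z\}\,dz\le\omega_k(h).
\]
Integrating over $y''\in U''$ and summing over the minors
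gives~\eqref{eq:cube}.
\end{proof}

\section{Description of the sliding sets}\label{s:thin}
\begin{proof}[Proof of Theorem~\ref{th:sliding}]
(i) Let $t$, $P$ and $v$ be as in Theorem~\ref{th:param}, and let $E$ be
$k$-thin. For a.e.\ $y\in P^{-1}(E)$ with $v(y)>0$ we have
$\rank A(t,P(y))\le\rank\nabla P(y)<k$. Since $m_t=P\sharp v$, this
is~\eqref{eq:noslide}.

(ii) We adapt the construction of Stein kernels from gradient maps~\cite{Fa}.
Take $P\in\mathcal G$ such that
$E'=\{y:P(y)\in E,\ \rank\nabla P(y)\ge k\}$ has positive measure. Let
$q(y)=(1+|y|^2)^{1/2}$, let $Y$ be a random vector with density proportional to
$e^{-q}$, and put $X=P(Y)$. Define $m=\operatorname{Law}X\in\prd$ and
\[
b(X)=-\mathbb E[\nabla q(Y)\mid X],\qquad A(X)=2\,\mathbb E[\nabla P(Y)\mid X].
\]
Then $|b|\le1$ and $0\le A\le2I$. For $u\in C^2_c(\rd)$, the field
$y\mapsto\nabla u(P(y))$ is bounded and Lipschitz, and its divergence is
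$\nabla^2u(P):\nabla P$. Integration by parts gives
\[
\mathbb E[\nabla^2u(X):\nabla P(Y)]=\mathbb E[\nabla u(X)\cdot\nabla q(Y)],
\]
that is, $\int(b\cdot\nabla u+\frac12A:\nabla^2u)\,dm=0$. So $m_t\equiv m$ is a
solution. By~\eqref{eq:range}, $\rank A(X)\ge\rank\nabla P(Y)$ a.s. Hence the
left side of~\eqref{eq:noslide} is at least $\mathbb P(Y\in E')>0$.
\end{proof}

For part (c) of Theorem~\ref{th:geom} we need the following theorem of
Alberti~\cite{Al}. \emph{If $\phi:\rd\to\R$ is convex and $0<k<d$, then the set
$\{x:\dim\partial\phi(x)\ge d-k\}$ is covered, up to an $\Hm^k$-null set, by
countably many $k$-dimensional $C^2$ submanifolds.}

\begin{proof}[Proof of Theorem~\ref{th:geom}]
(a) Suppose that $E$ is not $k$-thin, and let $P$ and $E'$ be as in the
previous proof. There are a coordinate $k$-plane $V$ and a Borel subset
$E''\subset E'$ of positive measure on which $\nabla P|_V$ is injective. By
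Fubini's theorem, some translate $V'$ of $V$ satisfies $\Hm^k(E''\cap V')>0$.
By the area formula, $\Hm^k(E\cap P(V'))>0$. So $E$ is not purely
$k$-unrectifiable.

(b) Suppose that $\Hm^k(E\cap M)>0$. In suitable orthonormal coordinates, $E$
then meets in positive measure the graph of some $g\in C^2_c(\R^k;\R^{d-k})$.
Let $W$ be a Brownian motion in $\R^k$. By It\^o's formula, the laws $m_t$ of
$(W_t,g(W_t))$ form a solution with bounded coefficients and $\rank A=k$. Since
$m_t(E)>0$ for all $t>0$, Theorem~\ref{th:sliding}(i) shows that $E$ is not
$k$-thin.

(c) For $k=d$ the assumption says that $|E|=0$, and (a) applies. Let $k<d$ and
$P=\nabla\psi\in\mathcal G$. The fibers $P^{-1}(x)$ are convex. The convex
functions
\[
\phi_n(x)=\max_{|y|\le n}\,(x\cdot y-\psi(y))
\]
satisfy $\partial\phi_n(x)\supset P^{-1}(x)\cap\{|y|\le n\}$. By Alberti's
theorem and the assumption on $E$, the points $x\in E$ with
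$\dim P^{-1}(x)\ge d-k$ lie in a Borel $\Hm^k$-null set $E_0$. By (a),
$\rank\nabla P<k$ a.e.\ on $P^{-1}(E_0)$.

Put $B=P^{-1}(E\setminus E_0)$, and let $\pi:\rd\to\R^k$ be a coordinate
projection. For a.e.\ $z$ the set $E\cap\pi^{-1}(z)$ is countable. For such
$z$, the set $B\cap(\pi P)^{-1}(z)$ is a countable union of convex sets of
dimension less than $d-k$, so it is $\Hm^{d-k}$-null. By the coarea formula,
$\rank\nabla(\pi P)<k$ a.e.\ on $B$. This holds for every $\pi$, and hence
$\rank\nabla P<k$ a.e.\ on $B$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ito}]
After stopping $X$ and multiplying it by $1_{\{|X_0|\le n\}}$, we may assume
that $X_0$ and $\int_0^T(|\beta_t|+|\sigma_t|^2)\,dt$ are bounded. Let
$b(t,X_t)$ and $A(t,X_t)$ be the conditional expectations of $\beta_t$ and
$\sigma_t\sigma_t^\top$ given $(t,X_t)$ under $T^{-1}dt\otimes\mathbb P$. By
It\^o's formula, the laws of $X_t$ form a solution with these coefficients.
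Theorem~\ref{th:sliding}(i) gives $\rank A(t,X_t)<k$ a.e.\ on
$\{X_t\in S_t\}$, and~\eqref{eq:range} gives
$\rank\sigma_t\le\rank A(t,X_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rad}]
Let $t$, $P$ and $v$ be as in Theorem~\ref{th:param}. At a.e.\ $y$, both $P$
and $h\circ P$ are differentiable. Moreover, $\nabla(h\circ P)=0$ a.e.\ on
$\{h\circ P=0\}$. At a point $y$ of differentiability, with $x=P(y)$, the
Lipschitz property of $h$ gives
\[
h(x+\nabla P(y)\xi)=h(P(y+\xi))+o(|\xi|)
=h(x)+\nabla(h\circ P)(y)\cdot\xi+o(|\xi|).
\]
The symmetric matrix $\nabla P(y)$ is invertible on its range. So $h$ is
differentiable at $x$ along $\ran\nabla P(y)$, with zero derivative if
$\nabla(h\circ P)(y)=0$. For $v$-a.e.\ $y$ this subspace contains
$\ran A(t,x)$. Since $m_t=P\sharp v$, both claims follow.
\end{proof}

\section{Analysis of discontinuous McKean--Vlasov equations}\label{s:disc}
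We quote two results. By the existence theorem of~\cite{Av}, if $F$ is upper
semicontinuous, has nonempty compact convex values, and its elements obey the
bounds~\eqref{eq:growth}, then the inclusion has a solution for every initial
law in $\prd$. By the superposition principle \cite[Theorem 2.5]{Tr}, the flow
of any solution of~\eqref{eq:FPK} is the flow of marginals of a weak solution
of $dX_t=b(t,X_t)\,dt+A^{1/2}(t,X_t)\,dW_t$.

\begin{proof}[Proof of Theorem~\ref{th:exist}]
Take a solution of the inclusion. Fix a time $t$ at which~\eqref{eq:incl} and
the conclusions of Theorems~\ref{th:sliding}(i) and~\ref{th:rad} hold. Let $E$
belong to the covering of $Z(t,m_t)$.

Under (H1), $\rank A(t,\cdot)\ge k$ holds $m_t$-a.e.\ on $E$, and
\eqref{eq:noslide} gives $m_t(E)=0$. Under (H2), Theorem~\ref{th:rad} shows
that, for $m_t$-a.e.\ $x\in E$, one has $h(x+s\xi)=o(s)$ for all
$\xi\in\ran A(t,x)$. Together with~\eqref{eq:incl}, this again forces
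$m_t(E)=0$.

Thus $m_t(Z(t,m_t))=0$ for a.e.\ $t$. For $x\notin Z(t,m_t)$, the set
$F(t,x,m_t)$ consists of the single point $(\mathbf b,\mathbf A)(t,x,m_t)$.
This proves the first assertion.

The convexification $F$ has nonempty compact convex values, obeys
\eqref{eq:growth}, and has a closed graph. Being locally bounded, it is upper
semicontinuous. So the inclusion has a solution with the given initial law. By
the first assertion, the superposition principle turns it into a weak solution
of~\eqref{eq:MKV}.
\end{proof}

\begin{example}
Let $d=2$. Let $(\mathbf b_1,\mathbf A_1)$ and $(\mathbf b_2,\mathbf A_2)$ be
continuous and satisfy~\eqref{eq:growth}, with $\mathbf A_1$ and $\mathbf A_2$
nowhere zero. Both matrices may have rank one. Let $\Omega\subset\R^2$ be open
and let $z(t,m)\in\R^2$ be continuous, for instance the mean of $m$. Use the
first pair of coefficients when $x-z(t,m)\in\Omega$, and the second otherwise.

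Then $Z(t,m)\subset z(t,m)+\partial\Omega$, and all matrices occurring in $F$
are nonzero. By Theorem~\ref{th:geom}, (H1) holds with $k=1$ in each of the
following cases.
\begin{itemize}
\item $\partial\Omega$ is purely $1$-unrectifiable, as for the von Koch
snowflake.
\item $\partial\Omega$ is the graph of a $C^1$ function $g$ whose derivative is
nowhere approximately differentiable. Indeed, if this graph met a $C^2$ curve
in positive length, then $g'$ would agree with a $C^1$ function on a set of
positive measure.
\end{itemize}
In both cases~\eqref{eq:MKV} has a weak solution for every initial law in
$\mathcal P^2(\R^2)$, with no condition on the directions of the drift or the
noise. By~\eqref{eq:flat}, this is false for a half-plane.
\end{example}

\end{document}
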